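\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The exact scope of the metric characterizations of Levitin--Polyak well-posedness for split multivalued variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey and Reich characterized the Levitin--Polyak well-posedness of split multivalued variational inequalities, for Hausdorff continuous mappings in Hilbert spaces, by the diameter and the Kuratowski measure of the approximate solution sets. We determine exactly which mappings with weak$^*$ closed values admit these characterizations, in arbitrary Banach spaces and with any metric space of parameters. We then prove that the Kuratowski measure can be replaced by the De Blasi measure, and in reflexive spaces by mere boundedness, if and only if the mappings also have a joint $(S_+)$ property. Linear and monotone problems are treated as special cases.
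\end{abstract}

\noindent\textbf{Keywords:} Multivalued variational inequalities, Split problems, Levitin--Polyak well-posedness, Measures of noncompactness, Mappings of class $(S_+)$

\noindent\textbf{2020 MSC classification:} 49K40, 49J40, 47J20, 47H04, 47H08

\section{Introduction}\label{sec:intro}

A minimization problem is well-posed in the sense of Tykhonov \cite{Ty} when all its minimizing sequences converge to a single minimizer. Levitin and Polyak \cite{LP} asked the same of sequences that are only asymptotically feasible, which gives Levitin--Polyak (LP) well-posedness, and Zolezzi \cite{Zo} allowed the problem itself to be perturbed. The basic test goes back to Furi and Vignoli \cite{FV}: the sets of approximate solutions should be nonempty and should become small. The value of this test is that it does not presuppose the existence of an exact solution.

Lucchetti and Patrone \cite{LuP1,LuP2} carried these ideas over to variational inequalities. See \cite{HF10} for the LP version and \cite{CY} for multivalued mixed inequalities. More recently, necessary and sufficient conditions have been found for a sequence to converge to the solution of a given, uniquely solvable inequality \cite{GOST,ST}.

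A split problem, in the sense of Censor, Gibali and Reich \cite{CGR}, consists of two problems whose solutions are tied together by a linear operator. Tests of Furi--Vignoli type are known for split variational inequalities \cite{HF16}, split hemivariational inequalities \cite{SHX}, abstract split problems \cite{SSX} and split equilibrium problems \cite{DGR}. The work closest to ours is that of Dey and Reich \cite{DR}, who introduced the following problem in Hilbert spaces.

Let $X_1,X_2$ be real Banach spaces, $A:X_1\to X_2$ a nonzero bounded linear operator and $(\Lambda,\rho)$ a metric space. Let $B_i:X_i\times\Lambda\to2^{X_i^*}$, $i=1,2$, have nonempty weak$^*$ closed values. \emph{These assumptions are in force throughout, and a parameter $p\in\Lambda$ is fixed.} Given nonempty closed sets $C\subset X_1$, $Q\subset X_2$ and functions $\varphi:X_1\times\Lambda\to\R$, $\psi:X_2\times\Lambda\to\R$, the \emph{parametric split multivalued variational inequality problem} asks for a pair $(z,w)$ such that, for some $u\in B_1(z,p)$ and $v\in B_2(w,p)$,
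\begin{equation}\label{P}
\begin{cases}
z\in C,\quad w\in Q,\quad w=Az;\\
\ip{u}{z-x}+\varphi(z,p)-\varphi(x,p)\le0\quad\forall x\in C;\\
\ip{v}{w-y}+\psi(w,p)-\psi(y,p)\le0\quad\forall y\in Q.
\end{cases}\tag{PSMVIP$_p$}
\end{equation}
We write $S$ for the set of solutions and $S(\epsilon)$ for the set of $\epsilon$-solutions, defined in Section~\ref{sec:problem}.

The main results of \cite{DR} (Theorems 6, 7, 13 and 15) say that the problem is LP well-posed if and only if the sets $S(\epsilon)$ are nonempty and their diameters tend to $0$, and that it is LP well-posed in the generalized sense if and only if the same holds with the Kuratowski measure. They assume Hilbert spaces, convex sets, continuous functions, and weakly compact-valued mappings that are continuous in the Hausdorff metric ($H$-continuous). The second result also requires a finite-dimensional parameter space, as does \cite[Theorem 7]{DGR}. When both Hilbert spaces are finite-dimensional, boundedness of $S(\epsilon)$ takes the place of smallness \cite[Theorems 8, 9, 16 and 17]{DR}.

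As far as we know, earlier work gives only sufficient conditions on the mappings for such tests to be valid. We find conditions on $(B_1,B_2,A)$ that are necessary and sufficient for the tests to be valid whatever the sets and functions.
\begin{enumerate}
\item The diameter test and the Kuratowski test are valid for the same mappings, namely those with a one-sided closedness property (P) (Theorem~\ref{thm:metric}). This property implies neither upper semicontinuity nor local boundedness. Nothing is required of $X_1$, $X_2$ or $\Lambda$, and the sets need not be convex.
\item The Kuratowski measure can be replaced by the smaller De Blasi measure of weak noncompactness exactly when, in addition, $(B_1,B_2,A)$ has a split $(S_+)$ property (Theorem~\ref{thm:weak}). For reflexive $X_1$, this tells precisely when boundedness of $S(\epsilon)$ suffices (Corollary~\ref{cor:bounded}). Neither mapping has to be of class $(S_+)$ by itself.
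\end{enumerate}

The form of our conditions is borrowed from the pseudomonotone and quasi-bounded mappings of Brezis \cite{Bre} and Browder and Hess \cite{BH}, and from Browder's class $(S_+)$ \cite{Bro}. The use of $(S_+)$ to turn weak convergence into strong convergence is classical, and our sufficiency proofs follow the usual pattern. The main novelty is necessity: from any sequence that violates one of the conditions, we construct a problem on which the test fails. A precedent for converses of this kind is the description of the Banach spaces in which all closed convex sets are approximatively compact \cite{Si}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} defines the notions of well-posedness, the three tests and property (P). The two main theorems are proved and illustrated in Sections~\ref{sec:metric} and~\ref{sec:weak}, and Section~\ref{sec:special} is devoted to special cases.

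\section{Preliminaries}\label{sec:prelim}

The symbols $\to$ and $\wto$ denote norm and weak convergence, $d(x,M)$ is the distance from $x$ to $M$, and $X_1\times X_2$ carries the maximum norm. A point is a weak$^*$ \emph{cluster point} of $\{u_n\}$ if each of its weak$^*$ neighborhoods contains $u_n$ for infinitely many $n$.

For a subset $M$ of a Banach space with closed unit ball $\mathbb B$, the \emph{Kuratowski measure} and the \emph{De Blasi measure} \cite{DB} are
\begin{align*}
\mu(M)&:=\inf\{r>0: M\text{ is covered by finitely many sets of diameter at most }r\},\\
\omega(M)&:=\inf\{r>0: M\subset K+r\mathbb B\text{ for some weakly compact }K\},
\end{align*}
where $\inf\emptyset=\infty$. We have $\omega\le\mu\le\diam$. Both measures are monotone, and neither changes when finitely many points are added to $M$. Moreover, $\mu(M)=0$ if and only if $M$ is relatively compact, and $\omega(M)=0$ if and only if $M$ is relatively weakly compact.

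\begin{lemma}\label{lem:sub}
Let $M(\epsilon)$, $\epsilon>0$, be subsets of a Banach space that increase with $\epsilon$, and let $\xi_n\in M(\epsilon_n)$, where $\epsilon_n\to0$. If $\mu(M(\epsilon))\to0$ as $\epsilon\to0$, then $\{\xi_n\}$ has a convergent subsequence. If $\omega(M(\epsilon))\to0$, then it has a weakly convergent subsequence.
\end{lemma}

\begin{proof}
Each $M(\epsilon)$ contains all but finitely many terms, so the relevant measure of the set $\{\xi_n\}$ is zero. In the second case apply the Eberlein--\v Smulian theorem.
\end{proof}

\section{The parametric split multivalued variational inequality problem}\label{sec:problem}

For $\epsilon\ge0$, let $S(\epsilon)$ be the set of all $(z,w)\in X_1\times X_2$ for which there are $q\in\Lambda$, $u\in B_1(z,q)$ and $v\in B_2(w,q)$ with
\begin{equation}\label{eq:approx}
\begin{cases}
\rho(q,p)\le\epsilon,\quad d(z,C)\le\epsilon,\quad d(w,Q)\le\epsilon,\quad\|w-Az\|\le\epsilon;\\
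\ip{u}{z-x}+\varphi(z,q)-\varphi(x,q)\le\epsilon\quad\forall x\in C;\\
\ip{v}{w-y}+\psi(w,q)-\psi(y,q)\le\epsilon\quad\forall y\in Q.
\end{cases}
\end{equation}
These sets increase with $\epsilon$, and $S(0)=S$.

\begin{definition}
A \emph{generalized approximating sequence} is a sequence $(z_n,w_n)\in S(\epsilon_n)$ with $0<\epsilon_n\to0$. We denote the corresponding elements in \eqref{eq:approx} by $p_n,u_n,v_n$.

The problem \eqref{P} is \emph{LP well-posed} if it has exactly one solution and this solution is the limit of all generalized approximating sequences. It is \emph{LP well-posed in the generalized sense} if $S\ne\emptyset$ and each such sequence has a subsequence with limit in $S$.
\end{definition}

\begin{remark}
In the notation of \cite{DR}, $S(\epsilon)=S_p(\epsilon,\epsilon)$. The sets $S_p(\delta,\epsilon)$ increase in both variables, so nothing is lost by taking $\delta=\epsilon$. The whole family is LP well-posed in the sense of \cite{DR} when the above definition is satisfied for every $p$. The problem without a parameter is the case $\Lambda=\{p\}$.
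\end{remark}

We study the following three statements, in which limits are taken as $\epsilon\to0$.
\begin{itemize}
\item[(D)] \eqref{P} is LP well-posed if and only if $S(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and $\diam S(\epsilon)\to0$.
\item[(K)] \eqref{P} is LP well-posed in the generalized sense if and only if $S(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and $\mu(S(\epsilon))\to0$.
\item[(W)] \eqref{P} is LP well-posed in the generalized sense if and only if $S(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and $\omega(S(\epsilon))\to0$.
\end{itemize}
Their ``only if'' parts always hold, by the following standard argument (compare \cite[Theorems 12 and 14]{DR}).

\begin{lemma}\label{lem:onlyif}
If \eqref{P} is LP well-posed in the generalized sense, then $\mu(S(\epsilon))\to0$. If, moreover, $S$ is a singleton, then $\diam S(\epsilon)\to0$ and the problem is LP well-posed.
\end{lemma}

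\begin{proof}
Every sequence in $S$ is a generalized approximating sequence, so $S$ is compact. The numbers $\eta(\epsilon):=\sup\{d(\xi,S):\xi\in S(\epsilon)\}$ tend to $0$, since otherwise some generalized approximating sequence would stay away from $S$. Now $\mu(S(\epsilon))\le2\eta(\epsilon)$. If $S$ is a singleton, then $S(\epsilon)$ lies in the closed ball of radius $\eta(\epsilon)$ about the solution.
\end{proof}

\begin{definition}
The data $(C,Q,\varphi,\psi)$ are \emph{admissible} if
\begin{equation}\label{eq:adm}
\liminf_n\varphi(x_n,p_n)\ge\varphi(x,p)\ge\limsup_n\varphi(x,p_n)
\end{equation}
whenever $x\in C$, $x_n\to x$ in $X_1$ and $p_n\to p$, and the same holds for $Q$ and $\psi$. They are \emph{weakly admissible} if these conditions hold with $x_n\wto x$ in place of $x_n\to x$, and $C,Q$ are weakly sequentially closed. They are \emph{standard} if $C,Q$ are closed and convex, and $\varphi(x,q)=f(x)$, $\psi(y,q)=g(y)$, where $f,g$ are continuous and weakly lower semicontinuous.
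\end{definition}

Standard data are weakly admissible, and weakly admissible data are admissible. The data considered in \cite{DR}, namely closed convex sets and continuous functions, are admissible and include all standard data.

In the next definition and lemma, $X$ is a Banach space and $B:X\times\Lambda\to2^{X^*}$.

\begin{definition}
The mapping $B$ has \emph{property} (P) \emph{at} $x\in X$ if, whenever
\begin{equation}\label{eq:P}
x_n\to x,\quad p_n\to p,\quad u_n\in B(x_n,p_n),\quad\limsup_n\ip{u_n}{x_n-x}\le0,
\end{equation}
the sequence $\{u_n\}$ has a weak$^*$ cluster point in $B(x,p)$. The triple $(B_1,B_2,A)$ has property (P) if, for every $x\in X_1$, the mapping $B_1$ has it at $x$ and $B_2$ has it at $Ax$.
\end{definition}

\begin{lemma}\label{lem:P}
\begin{enumerate}
\item[(i)] If $B$ has property {\rm(P)} at $x$, then every sequence $\{u_n\}$ as in \eqref{eq:P} is bounded.
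\item[(ii)] If $B(x,p)$ is weak$^*$ compact and $B$ is norm-to-weak$^*$ upper semicontinuous at $(x,p)$, then $B$ has property {\rm(P)} at $x$. This applies in particular to $H$-continuous weakly compact-valued mappings.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise the uniform boundedness principle gives $h\in X$ and a subsequence along which $|\ip{u_n}{h}|\to\infty$. This subsequence satisfies \eqref{eq:P} and has no weak$^*$ cluster point.

(ii) If no point of $B(x,p)$ is a cluster point, then by compactness some weak$^*$ open set containing $B(x,p)$ contains $u_n$ for only finitely many $n$. This contradicts upper semicontinuity. For the last assertion, note that a weak$^*$ open set containing a weak$^*$ compact set $K$ also contains $K+r\mathbb B$ for some $r>0$.
\end{proof}

Part (ii) also covers everywhere defined maximal monotone mappings, since these are norm-to-weak$^*$ upper semicontinuous with weak$^*$ compact convex values \cite{Ph}.

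\section{Metric characterization of well-posedness}\label{sec:metric}

The first lemma gives the sufficiency of property (P), and the second will give its necessity.

\begin{lemma}\label{lem:closed}
Let $(B_1,B_2,A)$ have property {\rm(P)} and let the data be admissible. Then the limit of every convergent generalized approximating sequence belongs to $S$.
\end{lemma}

\begin{proof}
Let $(z_n,w_n)\to(z,w)$. The first line of \eqref{eq:approx} gives $p_n\to p$, $z\in C$, $w\in Q$ and $w=Az$. Taking $x=z$ in the second line and using \eqref{eq:adm}, we get
\begin{equation}\label{eq:test}
\limsup_n\ip{u_n}{z_n-z}\le\limsup_n\big[\epsilon_n+\varphi(z,p_n)-\varphi(z_n,p_n)\big]\le0.
\end{equation}
Thus $\{u_n\}$ has a weak$^*$ cluster point $u\in B_1(z,p)$. It is bounded by Lemma~\ref{lem:P}(i), so $\ip{u_n}{z_n-z}\to0$. Hence, for each $x\in C$,
\[
\ip{u}{z-x}\le\limsup_n\ip{u_n}{z_n-x}\le\limsup_n\big[\varphi(x,p_n)-\varphi(z_n,p_n)\big]\le\varphi(x,p)-\varphi(z,p).
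\]
The same argument applies to $B_2$ at $w=Az$.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $L:X\to Y$ be a nonzero bounded linear operator between Banach spaces. Suppose that $B:X\times\Lambda\to2^{X^*}$ has weak$^*$ closed values and fails to have property {\rm(P)} at $x_0$. Then there are a closed convex set $C\ni x_0$, a continuous, weakly lower semicontinuous function $f:X\to\R$ and a constant $\kappa$ such that
\[
G(z,b):=\sup_{x\in C}\big[\ip{b}{z-x}+f(z)-f(x)\big]
\]
has the following properties.
\begin{enumerate}
\item[(i)] There are $x_n\to x_0$, $p_n\to p$ and $u_n\in B(x_n,p_n)$ with $\limsup_nG(x_n,u_n)\le0$.
\item[(ii)] $G(x_0,b)>0$ for every $b\in B(x_0,p)$.
\item[(iii)] If $0<\epsilon<1$, $d(z,C)\le\epsilon$, $\|L(z-x_0)\|\le2\epsilon$ and $G(z,b)\le\epsilon$ for some $b\in X^*$, then $\|z-x_0\|\le\kappa\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a translation, $x_0=0$. Take sequences satisfying \eqref{eq:P} with $x=0$ such that $\{u_n\}$ has no weak$^*$ cluster point in $B(0,p)$.

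\emph{Case 1: $\{u_n\}$ is unbounded.} By the uniform boundedness principle, the subspace $\{h:\sup_n|\ip{u_n}{h}|<\infty\}$ is proper. So is $\ker L$. A vector space is not the union of two proper subspaces, so some $e\in X$ lies in neither. Passing to a subsequence and replacing $e$ by $-e$ if necessary, we have $0<a_n:=\ip{u_n}{e}\to\infty$. Choose $e^*\in X^*$ with $\ip{e^*}{e}=1$ and put
\[
C:=\{te:0\le t\le1\},\qquad f(x):=-|\ip{e^*}{x}|^{1/2}.
\]
The function $f$ is weakly continuous and nonpositive. Property (i) follows from
\[
G(x_n,u_n)\le\ip{u_n}{x_n}+\sup_{t\ge0}\big(\sqrt t-a_nt\big)=\ip{u_n}{x_n}+\frac1{4a_n}.
\]
For every $b\in X^*$ we have $G(0,b)=\sup_{0\le t\le1}(\sqrt t-t\ip{b}{e})>0$, which gives (ii). In (iii), there is $t\in[0,1]$ with $\|z-te\|\le\epsilon$, and then $t\|Le\|\le(2+\|L\|)\epsilon$. So we may take $\kappa=1+(2+\|L\|)\|e\|/\|Le\|$.

\emph{Case 2: $\{u_n\}$ is bounded.} By the Banach--Alaoglu theorem it has a weak$^*$ cluster point $u$, and $u\notin B(0,p)$. As $B(0,p)$ is weak$^*$ closed, it is disjoint from some weak$^*$ closed convex neighborhood of $u$. Intersect this neighborhood with a closed ball containing $\{u_n\}$ and pass to a subsequence. We obtain a weak$^*$ compact convex set $K$ that contains every $u_n$ and is disjoint from $B(0,p)$. Put
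\[
\sigma(h):=\max_{b\in K}\ip{b}{h},\qquad C:=X,\qquad f(x):=\sigma(-x)+\min\{1,\|x\|\}.
\]
Both summands of $f$ are Lipschitz and weakly lower semicontinuous, and $f(0)=0$. Since $\ip{u_n}{-x}\le f(x)$ for all $x$, we have $G(x_n,u_n)\le\ip{u_n}{x_n}+f(x_n)$. This gives (i).

Suppose that $G(z,b)<\infty$. Substitute $x=-th$ in the definition of $G$, divide by $t$ and let $t\to\infty$. We get $\ip{b}{h}\le\sigma(h)$ for every $h\in X$, so $b\in K$ by the separation theorem. In particular, $G(0,b)=\infty$ for $b\in B(0,p)$, which gives (ii). Finally, if $G(z,b)\le\epsilon<1$, then $b\in K$, and the choice $x=0$ yields
\[
\epsilon\ge\ip{b}{z}+\sigma(-z)+\min\{1,\|z\|\}\ge\min\{1,\|z\|\}.
\]
Thus (iii) holds with $\kappa=1$.
\end{proof}

\begin{theorem}\label{thm:metric}
Let $X_1,X_2$ be real Banach spaces, $A:X_1\to X_2$ a nonzero bounded linear operator, $\Lambda$ a metric space and $p\in\Lambda$. Let $B_i:X_i\times\Lambda\to2^{X_i^*}$, $i=1,2$, have nonempty weak$^*$ closed values. The following are equivalent.
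\begin{enumerate}
\item[(a)] $(B_1,B_2,A)$ has property {\rm(P)}.
\item[(b)] {\rm(D)} and {\rm(K)} hold for all admissible data.
\item[(c)] {\rm(D)} holds for all standard data.
\item[(d)] {\rm(K)} holds for all standard data.
\end{enumerate}
If {\rm(a)} fails, then there are standard data for which
\begin{equation}\label{eq:bad}
S(\epsilon)\ne\emptyset\quad\forall\epsilon>0,\qquad\diam S(\epsilon)=O(\epsilon)\ \text{ as }\epsilon\to0,\qquad S=\emptyset.
\end{equation}
\end{theorem}

\begin{proof}
Assume (a) and let the data be admissible. By Lemma~\ref{lem:onlyif}, only the ``if'' parts need proof. Suppose that the sets $S(\epsilon)$ are nonempty and $\mu(S(\epsilon))\to0$. By Lemmas~\ref{lem:sub} and~\ref{lem:closed}, every generalized approximating sequence has a subsequence converging to a point of $S$. At least one such sequence exists, so $S\ne\emptyset$. This proves (K). If $\diam S(\epsilon)\to0$, then $\mu(S(\epsilon))\to0$ and $S$ has at most one point, so (D) follows from (K) and Lemma~\ref{lem:onlyif}. Thus (a) implies (b), which clearly implies (c) and (d).

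Data satisfying \eqref{eq:bad} violate both (D) and (K). It therefore remains to construct them when (a) fails.

Suppose first that $B_1$ fails to have property (P) at $x_0$. Take $C$ and $f$ from Lemma~\ref{lem:construct} with $L=A$, and put $Q=\{Ax_0\}$, $g=0$. For $w=Ax_0$, the last line of \eqref{eq:approx} holds with any $v$. Since $B_2(Ax_0,p_n)\ne\emptyset$, part (i) of the lemma shows that $(x_n,Ax_0)$ is a generalized approximating sequence. Hence $S(\epsilon)\ne\emptyset$ for all $\epsilon>0$. If $(z,w)\in S(\epsilon)$ and $0<\epsilon<1$, then $\|w-Ax_0\|\le\epsilon$ and $\|A(z-x_0)\|\le2\epsilon$, so $\|z-x_0\|\le\kappa\epsilon$ by (iii). Therefore $\diam S(\epsilon)=O(\epsilon)$ and $S\subset\{(x_0,Ax_0)\}$. By (ii), $S=\emptyset$.

Suppose next that $B_2$ fails to have property (P) at $Ax_0$. Apply Lemma~\ref{lem:construct} in $X_2\neq\{0\}$, with $L$ the identity, to obtain a set $Q$, a function $g$ and a sequence $y_n\to Ax_0$. Put $C=\{x_0\}$, $f=0$. As before, $(x_0,y_n)$ is a generalized approximating sequence. Every $(z,w)\in S(\epsilon)$ satisfies $\|z-x_0\|\le\epsilon$ and $\|w-Ax_0\|\le(1+\|A\|)\epsilon$. Together with (ii), this gives \eqref{eq:bad}.
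\end{proof}

\begin{remark}
The necessity of (P) for (K) is not an effect of nonconvex functions. If the values of $B_1,B_2$ are weak$^*$ compact, then compact convex sets and linear functions already detect its failure. In Case 1 of Lemma~\ref{lem:construct}, keep $C$ and take $f=-Me^*$ with $M>\max_{b\in B(0,p)}\ip{b}{e}$. In Case 2, choose a finite-dimensional subspace $E$ on which $u$ differs from every element of $B(0,p)$, and a subsequence with $u_n|_E\to u|_E$. Then let $C$ be the unit ball of $E$ and $f=-u$. Properties (i) and (ii) persist in both cases. In the resulting split problem, $\mu(S(\epsilon))\to0$ by compactness, while a generalized approximating sequence converges to a point outside $S$.
\end{remark}

\begin{example}\label{ex:R}
On a nonzero Hilbert space let $R(x)=x/\|x\|^2$ for $x\ne0$, and $R(0)=0$. This mapping is continuous away from $0$ and unbounded near $0$. Since $\ip{R(x)}{x}=1$ for $x\ne0$, a sequence $\{x_n\}$ satisfying \eqref{eq:P} at $0$ is eventually zero. So $R$ has property (P) everywhere, and (D) and (K) hold for $B_1=R$, $B_2=0$ and all admissible data. The mapping $-R$ has a closed graph and exactly the same continuity properties, but it fails to have property (P) at $0$ by Lemma~\ref{lem:P}(i). For $B_1=-R$, therefore, both tests fail on some standard data.
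\end{example}

\section{Characterization of well-posedness by weak compactness}\label{sec:weak}

\begin{definition}
The triple $(B_1,B_2,A)$ has the \emph{split $(S_+)$ property} if $z_n\to z$ whenever
\begin{equation}\label{eq:S}
\begin{cases}
z_n\wto z,\quad\|w_n-Az_n\|\to0,\quad p_n\to p;\\
u_n\in B_1(z_n,p_n),\quad\limsup_n\ip{u_n}{z_n-z}\le0;\\
v_n\in B_2(w_n,p_n),\quad\limsup_n\ip{v_n}{w_n-Az}\le0.
\end{cases}
\end{equation}
\end{definition}

The next lemma shows that every sequence of the kind appearing in \eqref{eq:S} has a subsequence which approximately solves some variational inequality. The functionals $u_n$ are not assumed to be bounded.

\begin{lemma}\label{lem:realize}
Let $X$ be a Banach space, and let $x_n\wto x_0$ and $u_n\in X^*$ satisfy $\limsup_n\ip{u_n}{x_n-x_0}\le0$. Then there are indices $n_1<n_2<\cdots$ and a nonempty, separable, weakly compact convex set $C$ such that
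\[
d(x_{n_k},C)\to0\qquad\text{and}\qquad\ip{u_{n_k}}{x_{n_k}-x}\le\frac2k\quad\forall x\in C,\ \forall k\ge1.
\]
\end{lemma}

\begin{proof}
We may assume that $x_0=0$. Fix a free ultrafilter on $\mathbb N$, and say that a statement holds for \emph{almost all} $n$ if it holds on a member of the ultrafilter. The set
\[
K:=\{h\in X:\ip{u_n}{h}\ge0\text{ for almost all }n\}
\]
is a convex cone, and $K\cup(-K)=X$. We claim that there are points $y_n\in K$ such that
\begin{equation}\label{eq:yn}
\|y_n-x_n\|\to0,\qquad\ip{u_n}{x_n-y_n}\le1/n\quad\text{for almost all }n.
\end{equation}

If $K$ is dense, choose $y_n\in K$ with $\|y_n-x_n\|\le1/(n+n\|u_n\|)$. If it is not, the separation theorem gives a nonzero $\ell\in X^*$ that is nonnegative on $K$. Whenever $\ip{\ell}{h}>0$, we then have $-h\notin K$ and hence $h\in K$. Choose $e$ with $\ip{\ell}{e}=1$ and put
\[
y_n:=x_n+\big(|\ip{\ell}{x_n}|+1/n\big)e.
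\]
Then $\ip{\ell}{y_n}>0$, so $y_n\in K$, and $\|y_n-x_n\|\to0$ because $x_n\wto0$. Since $e\in K$, we have $\ip{u_n}{x_n-y_n}\le0$ for almost all $n$. This proves the claim.

Now choose $n_1<n_2<\cdots$ inductively so that
\begin{gather*}
\ip{u_{n_k}}{x_{n_k}}\le1/k,\qquad\ip{u_{n_k}}{x_{n_k}-y_{n_k}}\le1/k,\\
\ip{u_{n_k}}{y_{n_j}}\ge0\quad\text{and}\quad\ip{u_{n_j}}{y_{n_k}}\ge-1/j\qquad\text{for all }j<k.
\end{gather*}
This is possible because each of these finitely many requirements is met by almost all candidates for $n_k$. The reasons are, in order, the hypothesis, \eqref{eq:yn}, the inclusion $y_{n_j}\in K$ and the convergence $y_n\wto0$. Considering the cases $j<k$, $j=k$ and $j>k$ separately, we obtain
\[
\ip{u_{n_k}}{x_{n_k}-y_{n_j}}\le2/k\qquad\text{for all }j,k.
\]
Let $C$ be the closed convex hull of $\{y_{n_j}:j\ge1\}$. It is separable, and it is weakly compact by Krein's theorem. The last inequality extends from the points $y_{n_j}$ to all of $C$, and $d(x_{n_k},C)\le\|x_{n_k}-y_{n_k}\|\to0$.
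\end{proof}

\begin{theorem}\label{thm:weak}
Under the assumptions of Theorem~\ref{thm:metric}, the following are equivalent.
\begin{enumerate}
\item[(a)] $(B_1,B_2,A)$ has property {\rm(P)} and the split $(S_+)$ property.
\item[(b)] {\rm(W)} holds for all weakly admissible data.
\item[(c)] {\rm(W)} holds for all standard data.
\end{enumerate}
If the split $(S_+)$ property fails, then {\rm(W)} already fails for $\varphi=\psi=0$ and some weakly compact convex sets $C$ and $Q$.
\end{theorem}

\begin{proof}
Assume (a) and let the data be weakly admissible. The ``only if'' part of (W) follows from Lemma~\ref{lem:onlyif}, because $\omega\le\mu$. Suppose that the sets $S(\epsilon)$ are nonempty and $\omega(S(\epsilon))\to0$. By Lemma~\ref{lem:sub}, any generalized approximating sequence has a subsequence $(z_n,w_n)\wto(z,w)$. Then $w=Az$. Since $C$ and $Q$ are weakly sequentially closed and $d(z_n,C),d(w_n,Q)\to0$, we have $z\in C$ and $w\in Q$. By weak admissibility, \eqref{eq:test} and its analogue for $v_n$ remain valid, so \eqref{eq:S} holds. Hence $z_n\to z$ and $w_n\to Az$. Lemma~\ref{lem:closed} gives $(z,w)\in S$. As a generalized approximating sequence exists, $S\ne\emptyset$. This proves (b), and (b) implies (c).

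If property (P) fails, the standard data in \eqref{eq:bad} violate (W). Suppose that the split $(S_+)$ property fails. Then there are sequences satisfying \eqref{eq:S} with $\inf_n\|z_n-z\|>0$. Note that $w_n\wto Az$. Apply Lemma~\ref{lem:realize} to $(z_n,u_n)$ to obtain $C$, and then to the corresponding subsequence of $(w_n,v_n)$ to obtain $Q$. The final subsequence of $(z_n,w_n)$ is a generalized approximating sequence for the data $(C,Q,0,0)$. Thus $S(\epsilon)\neq\emptyset$ for all $\epsilon>0$, and $\omega(S(\epsilon))\le\epsilon$ because $C\times Q$ is weakly compact. Yet this sequence has no norm convergent subsequence, so (W) fails. Therefore (c) implies (a).
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $X_1$ be reflexive. Then Theorem~\ref{thm:weak} remains true if the condition $\omega(S(\epsilon))\to0$ in {\rm(W)} is replaced by the boundedness of $S(\epsilon_0)$ for some $\epsilon_0>0$.

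In particular, suppose that condition {\rm(a)} of that theorem holds, the data are weakly admissible and some $S(\epsilon_0)$ is bounded. Then \eqref{P} is LP well-posed in the generalized sense if and only if it has a solution, and it is LP well-posed if and only if it has exactly one solution.
\end{corollary}

\begin{proof}
A set with finite De Blasi measure is bounded. Conversely, let $S(\epsilon_0)\subset r\mathbb B$. For $\epsilon\le\epsilon_0$, every point of $S(\epsilon)$ is within $\epsilon$ of the weakly compact set $\{(z,Az):\|z\|\le r\}$, so $\omega(S(\epsilon))\le\epsilon$. The last assertion follows from Lemma~\ref{lem:onlyif}.
\end{proof}

\begin{example}
Let $X_1=X_2=\Lambda$ be the Hilbert space $\ell_2\oplus\ell_2$ and let $A$ be the identity. Put $T_1(a,b)=(2a,-b)$ and $T_2(a,b)=(-a,2b)$. With $R$ as in Example~\ref{ex:R}, define
\[
B_1(x,q)=\{T_1x+R(x)+q\},\qquad B_2(y,q)=T_2y+\partial\|\cdot\|(y)+q.
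\]
The mapping $B_1$ has property (P) by the argument of Example~\ref{ex:R}, and $B_2$ has it by Lemma~\ref{lem:P}(ii).

Suppose that \eqref{eq:S} holds and put $h_n=z_n-z$. Since $T_1+T_2$ is the identity,
\[
\ip{T_1z_n+p_n}{h_n}+\ip{T_2w_n+p_n}{w_n-z}=\|h_n\|^2+o(1).
\]
If $z=0$, then $\ip{R(z_n)}{h_n}\ge0$. If $z\ne0$, this quantity eventually equals $(\|h_n\|^2+\ip{z}{h_n})/\|z_n\|^2$, whose lower limit is nonnegative. For $s_n\in\partial\|\cdot\|(w_n)$ we have $\ip{s_n}{w_n-z}\ge\|w_n\|-\|z\|$, whose lower limit is also nonnegative. Adding the two inequalities in \eqref{eq:S}, we conclude that $h_n\to0$.

Hence, for weakly admissible data with $C$ bounded, the problem is solvable and LP well-posed in the generalized sense as soon as it has an $\epsilon$-solution for every $\epsilon>0$. Here all three spaces are infinite-dimensional and $B_1$ is not locally bounded. Moreover, neither mapping is of class $(S_+)$ by itself, as the weakly null sequences $(0,2e_n)$ and $(2e_n,0)$ show, where $\{e_n\}$ is the usual basis of $\ell_2$.
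\end{example}

\section{Special cases}\label{sec:special}

\paragraph{1. $H$-continuous mappings.}
By Lemma~\ref{lem:P}(ii), Theorem~\ref{thm:metric} contains Theorems 6, 7, 13 and 15 of \cite{DR}, and it removes the restriction on the parameter space from the last of them. The split $(S_+)$ property is automatic when $\dim X_1<\infty$, so Corollary~\ref{cor:bounded} contains Theorems 8, 9, 16 and 17 of \cite{DR}.

\paragraph{2. Split feasibility and split minimization.}
If $B_1=\{0\}$ and $B_2=\{0\}$, then (D) and (K) hold for all admissible data. By Theorem~\ref{thm:weak}, (W) holds for all standard data if and only if $X_1$ has the Schur property. Otherwise it already fails for a split feasibility problem.

\paragraph{3. Linear mappings.}
Here the split $(S_+)$ property becomes a single coercivity inequality. The link between well-posedness and coercivity for one linear operator goes back to \cite{LuP2}. Our proof uses the convexity of the range of two quadratic forms \cite{Di}, in the version familiar from essential numerical ranges \cite{FSW}.

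\begin{theorem}
Let $X_1,X_2$ be Hilbert spaces with $\dim X_1=\infty$, and let $B_i(x,q)=\{T_ix\}$ with $T_1,T_2$ bounded and linear. Then {\rm(W)} holds for all standard data if and only if there are $t\in[0,1]$, $c>0$ and a closed subspace $M\subset X_1$ of finite codimension such that
\begin{equation}\label{eq:coercive}
t\ip{T_1h}{h}+(1-t)\ip{T_2Ah}{Ah}\ge c\|h\|^2\qquad\forall h\in M.
\end{equation}
\end{theorem}

\begin{proof}
Property (P) holds by continuity, so we must show that \eqref{eq:coercive} is equivalent to the split $(S_+)$ property. Put $\Phi(h)=(\ip{T_1h}{h},\ip{T_2Ah}{Ah})$. Let $V\subset\R^2$ be the set of limits of $\Phi(h_n)$ along weakly null sequences of unit vectors. Under the first line of \eqref{eq:S},
\[
\big(\ip{T_1z_n}{z_n-z},\ip{T_2w_n}{w_n-Az}\big)=\Phi(z_n-z)+o(1).
\]
Hence the split $(S_+)$ property holds if and only if $V\cap(-\infty,0]^2=\emptyset$.

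The set $V$ is nonempty and bounded. It is closed by a diagonal argument, since countably many sequences lie in a separable subspace, whose unit ball is weakly metrizable. To see that $V$ is convex, let $\Phi(h_n)\to a$ and $\Phi(k_n)\to b$ along weakly null unit sequences. Replacing $\{k_n\}$ by a subsequence, we may assume that $\ip{h_n}{k_n}\to0$ and that the symmetric bilinear forms of both components of $\Phi$ tend to $0$ at $(h_n,k_n)$. For $s\in[0,1]$, the vectors $\sqrt s\,h_n+\sqrt{1-s}\,k_n$ are then weakly null, their norms tend to $1$, and their images under $\Phi$ tend to $sa+(1-s)b$.

If $V$ misses $(-\infty,0]^2$, strict separation gives $t\in[0,1]$ and $c>0$ with $ta_1+(1-t)a_2\ge2c$ for all $a\in V$. If \eqref{eq:coercive} failed for every $M$, we could choose inductively an orthonormal sequence on which its left side is less than $c$. A subsequence would produce a point of $V$ with $ta_1+(1-t)a_2\le c$, a contradiction. Conversely, assume \eqref{eq:coercive}. Every weakly null sequence satisfies $d(h_n,M)\to0$, so $ta_1+(1-t)a_2\ge c$ on $V$. Thus $V$ misses $(-\infty,0]^2$.
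\end{proof}

\paragraph{4. Monotone mappings.}
For monotone mappings and convex functions, the boundedness of $S(\epsilon)$ can be dropped as well. The resulting equivalence of well-posedness with unique solvability is a familiar finite-dimensional phenomenon; compare \cite[Theorem 8]{DGR}. The split $(S_+)$ property is exactly what it requires in reflexive spaces. The next theorem applies in particular to everywhere defined maximal monotone mappings.

\begin{theorem}
Let $X_1$ be reflexive and $\Lambda=\{p\}$. Let $B_1,B_2$ be monotone and convex-valued, with property {\rm(P)} at every point. The following are equivalent.
\begin{enumerate}
\item[(a)] $(B_1,B_2,A)$ has the split $(S_+)$ property.
\item[(b)] For all closed convex $C,Q$ and all continuous convex $f,g$, the problem is LP well-posed whenever it has exactly one solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit $p$ from the notation and begin with Minty's argument \cite{Mi}. The function
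\[
m_1(z):=\sup\{\ip{b}{z-x}+f(z)-f(x):x\in C,\ b\in B_1(x)\}
\]
is convex and weakly lower semicontinuous. Define $m_2$ in the same way from $B_2,Q,g$. By monotonicity, $m_1(z)\le\epsilon$ and $m_2(w)\le\epsilon$ for $(z,w)\in S(\epsilon)$, $\epsilon\ge0$. We claim that, conversely,
\begin{equation}\label{eq:minty}
z\in C,\quad Az\in Q,\quad m_1(z)\le0,\quad m_2(Az)\le0\quad\Longrightarrow\quad(z,Az)\in S.
\end{equation}
Fix $x\in C$, put $x_k=z+(x-z)/k$ and choose $b_k\in B_1(x_k)$. The inequality $m_1(z)\le0$ and the convexity of $f$ give $\ip{b_k}{z-x}+f(z)-f(x)\le0$. Monotonicity gives $\ip{b_k}{x_k-z}\le\ip{b_1}{x-z}/k$. By property (P), some $b\in B_1(z)$ satisfies $\ip{b}{z-x}+f(z)-f(x)\le0$. This expression is affine and weak$^*$ continuous in $b$, and concave and continuous in $x$. The set $B_1(z)$ is convex, and it is weak$^*$ compact by Lemma~\ref{lem:P}(i). By the minimax theorem \cite{Sion}, $b$ can be chosen independently of $x$. The same argument for $B_2$ completes the proof of \eqref{eq:minty}.

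Assume (a), and let $(\bar z,\bar w)$ be the only solution. If the problem is not LP well-posed, there are $r>0$ and a generalized approximating sequence with $\|z_n-\bar z\|>r$ for all $n$. Put
\[
t_n=r/\|z_n-\bar z\|\in(0,1),\qquad z_n'=\bar z+t_n(z_n-\bar z),\qquad w_n'=\bar w+t_n(w_n-\bar w).
\]
By convexity, the numbers $d(z_n',C)$, $d(w_n',Q)$, $\|w_n'-Az_n'\|$, $m_1(z_n')$ and $m_2(w_n')$ are all at most $\epsilon_n$. Along a subsequence, $\{z_n'\}$ converges weakly, and its limit is $\bar z$ by \eqref{eq:minty} and uniqueness. For $u_n'\in B_1(z_n')$, monotonicity and convexity give
\[
\ip{u_n'}{z_n'-\bar z}\le t_n\ip{u_n}{z_n-\bar z}\le t_n\big(\epsilon_n+f(\bar z)-f(z_n)\big)\le\epsilon_n+f(\bar z)-f(z_n').
\]
The upper limit of the right side is nonpositive, and the same estimate holds for $B_2$. So (a) gives $z_n'\to\bar z$, contradicting $\|z_n'-\bar z\|=r$.

Now suppose that (a) fails. The proof of Theorem~\ref{thm:weak} provides closed convex sets $C,Q$, with $C$ separable, and a generalized approximating sequence for the data $(C,Q,0,0)$ with $z_n\wto z$ and $z_n\not\to z$. For these data, $z\in C$, $Az\in Q$, $m_1(z)\le0$ and $m_2(Az)\le0$, so $(z,Az)$ is a solution by \eqref{eq:minty}. Choose functionals $\ell_k\in X_1^*$ of norm one that separate the points of $C$, and put
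\[
f(x):=\sum_{k\ge1}2^{-k}|\ip{\ell_k}{x-z}|.
\]
This function is continuous, convex and nonnegative, with $f(z)=0$ and $f(z_n)\to0$. Hence, for the data $(C,Q,f,0)$, the pair $(z,Az)$ is still a solution and $(z_n,w_n)$ is still a generalized approximating sequence. If $(x,Ax)$ is any solution for these data, then $\ip{b}{x-z}+f(x)\le0$ for some $b\in B_1(x)$. The inequality $m_1(z)\le0$ for the former data gives $\ip{b}{x-z}\ge0$. Thus $f(x)=0$, and so $x=z$. The problem has exactly one solution but is not LP well-posed, so (b) fails.
\end{proof}

\end{document}
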